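# The number of breakpoints in the projection on the intersection of two hyperplanes and a box in $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Santiago et al. project a point on the intersection of two hyperplanes and a box by listing the breakpoints of the curve of Lagrangian multipliers that satisfy the first equation, whose coefficients are nonzero. They bound the number of breakpoints by $4n^2-4n$. We prove that the maximum is exactly $2(n-1)^2$. We then consider the constraints of their application, the cart-centering problem, with an arbitrary point to be projected. There the maximum is $\Omega(n^{3/2})$ and $O((n\log n)^{3/2})$. More generally, let the box be a cube and the first hyperplane have equal coefficients. If the coefficients of the second are distinct, and their largest difference is at most $\Delta$ times their smallest, there are $O(n\sqrt{\Delta}\log^{3/2}n)$ breakpoints. For $n-1\le\Delta\le n^2$, some such instances have $\Omega(n\sqrt{\Delta})$.

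**Keywords** Orthogonal projections · Parametric quadratic programming · Breakpoints · Line arrangements · Lower bounds

**Mathematics Subject Classification** 90C20 · 90C31 · 52C30

## 1 Introduction

The cost of a parametric method depends on the number of breakpoints of the path that it builds. Santiago et al. (2019) use such a method to project a point on the intersection of two hyperplanes and a box in $O(n^2\log n)$ time. They list the breakpoints of the curve of multipliers that satisfy the first equation, and then look along this curve for a solution of the second. Their Lemma 13 bounds the number of breakpoints by $4n^2-4n$. They apply the method to the cart-centering problem, and they suggest that restricted constraints, such as positive hyperplanes, may lower its complexity.

In this work, we determine how far this bound can be reduced.

- The maximum number of breakpoints is exactly $2(n-1)^2$, and positive hyperplanes attain it (Theorem 6).
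- For the cart-centering constraints, the maximum over all points to be projected is $n^{3/2}$ up to a polylogarithmic factor (Corollary 16).
- The second result is a case of a bound of order $n\sqrt{\Delta}$, tight up to a factor $O(\log^{3/2}n)$ for $n-1\le\Delta\le n^2$. It concerns a cube, a first hyperplane with equal coefficients, and a second one with distinct coefficients of spread at most $\Delta$ (Theorems 7 and 15).

The lower bounds apply to every method that lists the curve. They do not apply to the computation of a single projection. Megiddo and Tamir (1993) solve separable convex quadratic programs with a fixed number of equations in linear time, without building the curve.

Paths of general parametric quadratic programs can have exponentially many pieces [see Gärtner et al. (2012)]. Mairal and Yu (2012) found the exact worst case for the Lasso by adding one variable at a time, as we do in Sect. 3. Gupta et al. (2020) showed that projection curves on the cube and on the simplex have $O(n)$ breakpoints.

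The closest earlier results concern a linear objective. With a general box, the breakpoints then correspond to edges of a plane section of a three-dimensional zonotope, and there can be $\Omega(n^2)$ of them [see Bern et al. (1995), Eppstein (1997) and Rörig et al. (2009)]. Thus, what is new in Theorem 6 is the exact value. The idea of a zigzag through a bundle of lines, used in our constructions, also appears in these examples.

With a cube, equal coefficients and a linear objective, the curve is a level in an arrangement of lines. It has $O(n^{4/3})$ breakpoints by Dey (1998), so Corollary 16 shows that the quadratic objective produces polynomially more. Edelsbrunner et al. (1997) and Kovács and Tóth (2019) study the dual problem of halving lines under a bound on the spread.

Our upper bound for the cube starts from two classical devices for levels: a monotone sum of slopes, and a separate count of the pairs of lines with close slopes [see Agarwal et al. (1998)]. These do not suffice here. A level turns at a given pair of lines only once, whereas our curve can cross the same two lines many times. Most of the proof is devoted to controlling these repetitions.

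Section 2 defines the curve. Section 3 proves the exact bound, and Sect. 4 illustrates it in $\mathbb{R}^3$. Section 5 treats the cube and the cart-centering problem. Section 6 gives some consequences and open questions.

We write $J=\{1,\ldots,n\}$ and $[z]_\delta=\max\{0,\min\{z,\delta\}\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 The problem

Given $\bar x,a,c,d\in\mathbb{R}^n$ and $b,b_2\in\mathbb{R}$, the projection problem is

$$
\min\Big\{\tfrac12\|x-\bar x\|^2 \;:\; a^Tx=b,\quad c^Tx=b_2,\quad 0\le x\le d\Big\}.
$$

Like Santiago et al. (2019), we assume that $a_i\ne0$ and $d_i>0$ for all $i\in J$, and that $b$ lies strictly between the extreme values of $a^Tx$ on the box. By the KKT conditions, the solution has the form $x_i(\alpha,\beta)=[\bar x_i-\alpha a_i-\beta c_i]_{d_i}$. The residual of the first equation is

$$
\varphi(\alpha,\beta):=\sum_{i\in J}a_ix_i(\alpha,\beta)-b .
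$$

It is bounded, continuous, and nonincreasing in $\alpha$. Let $\underline\psi(\beta)$ and $\overline\psi(\beta)$ be the smallest and the largest zero of $\varphi(\cdot,\beta)$. Both functions are continuous and piecewise affine (Santiago et al. 2019, Lemma 12).

The *number of breakpoints* $B$ of an instance is the larger of the numbers of breakpoints of these two functions. It does not depend on $b_2$. The point $x(\underline\psi(\beta),\beta)$ is the projection of $\bar x-\beta c$ on the intersection of the first hyperplane and the box.

The substitution $x_i\mapsto d_i-x_i$ changes the sign of $a_i$ and preserves $\varphi$, so we may suppose that $a>0$. Then

$$
\varphi(\alpha,\beta)=\sum_{i\in J}\kappa_i\,[\ell_i(\beta)-\alpha]_{\delta_i}-b,\qquad \ell_i(\beta)=p_i+v_i\beta, \tag{1}
$$

where $\kappa_i=a_i^2$, $\delta_i=d_i/a_i$, $p_i=\bar x_i/a_i$ and $v_i=-c_i/a_i$. Conversely, every function (1) with $\kappa_i,\delta_i>0$ and $0<b<\sum_i\kappa_i\delta_i$ comes from an instance.

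We draw $\beta$ horizontally and $\alpha$ vertically. *Strip* $i$ is the open region $\ell_i(\beta)-\delta_i<\alpha<\ell_i(\beta)$, in which $0<x_i<d_i$. It has slope $v_i$ and width $\delta_i$. The $2n$ *boundary lines* of the strips divide the plane into vertices, open edges and open cells.

Adding an affine function of $\beta$ to $\alpha$ preserves both the form (1) and the number $B$. So does an invertible affine change of $\beta$. We call these operations *changes of coordinates*.

## 3 A $2(n-1)^2$ bound

In this section, we identify the breakpoints with crossings of boundary lines and find their maximum number.

### 3.1 Basic results

For a nonempty set $F\subseteq J$, let

$$
u_F:=\frac{\sum_{j\in F}\kappa_jv_j}{\sum_{j\in F}\kappa_j}.
$$

The function $\varphi$ is affine on every cell. If the strips containing the cell form a nonempty set $F$, then $\varphi$ is strictly decreasing in $\alpha$ there, and its level lines have slope $u_F$.

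**Lemma 1** *Suppose that the slopes are distinct. Let $P$ be a zero of $\varphi$ on an edge of a boundary line $\lambda$ of strip $i$, and suppose that $\varphi$ is not identically zero on this edge. Let $F$ be the set of strips containing $P$. Then:*

1. *$F\neq\emptyset$ and $u_F\ne v_i$;*
2. *near the abscissa of $P$ we have $\underline\psi=\overline\psi$, and the graph crosses $\lambda$ at $P$;*
3. *near $P$ the graph has slope $u_F$ outside strip $i$ and slope $u_{F\cup\{i\}}$ inside it, so $P$ is a breakpoint.*

*Proof* The derivative of $\varphi$ along the edge is $\sum_{j\in F}\kappa_j(v_j-v_i)$. It is nonzero, which gives Assertion 1. Hence $\varphi$ is strictly decreasing in $\alpha$ near $P$, and $\varphi(\cdot,\beta)$ has a unique zero for nearby $\beta$.

Near $P$, the zeros form two segments issuing from $P$, one on each side of $\lambda$, with slopes $u_F$ and $u_{F\cup\{i\}}$. The second slope lies strictly between $u_F$ and $v_i$. Assertions 2 and 3 follow. □

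We call an instance *generic* if its slopes are distinct, no three boundary lines are concurrent, and $\varphi$ is nonzero at every vertex.

**Lemma 2** *In a generic instance with $n\geq2$, the functions $\underline\psi$ and $\overline\psi$ are one function $\psi$. Every edge contains at most one zero of $\varphi$, and Lemma 1 applies to it. These zeros are exactly the breakpoints of $\psi$.*

*Proof* Every cell and every edge has a vertex in its closure, so $\varphi$ vanishes identically on none of them. If $\underline\psi<\overline\psi$ somewhere, then by continuity $\varphi$ would vanish on an open set, and hence on a cell. The other statements hold because $\varphi$ is affine on edges and on cells. □

**Lemma 3** *Instances can be perturbed as follows.*

1. *If the slopes are distinct, an arbitrarily small change of $p$ ensures that no three boundary lines are concurrent and that $\varphi\neq0$ at every vertex lying in a strip. A further arbitrarily small change of $b$ makes the instance generic.*
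2. *For every instance with $n\ge2$, there is a generic one with the same $\kappa$ and $\delta$ and at least as many breakpoints. If the slopes are distinct, they can be kept as well.*

*Proof* A vertex formed by strips $i$ and $j$ depends affinely on $p_i,p_j$ and on no other coordinate of $p$. If it lies in strip $k$, the value of $\varphi$ there is one of finitely many affine functions of $p$, each with coefficient $\kappa_k\neq0$ on $p_k$. Concurrency of three lines is also a nontrivial affine condition on $p$. Thus, $p$ only has to avoid finitely many hyperplanes. Once $p$ is fixed, $b$ only has to avoid finitely many values. This proves Assertion 1.

For Assertion 2, obtain a generic instance by changing $p$, and $v$ if necessary, by at most $\epsilon^2$, and by increasing $b$ by an amount in $[\epsilon,2\epsilon]$. Let $\psi_\epsilon$ be its curve. Fix $\beta$ and $\eta>0$. For small $\epsilon$, the new residual is negative at $\alpha=\underline\psi(\beta)$ and positive at $\alpha=\underline\psi(\beta)-\eta$. Hence $\psi_\epsilon\to\underline\psi$ pointwise.

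Choose disjoint intervals around the breakpoints of $\underline\psi$. In each, choose three abscissas at which the points of its graph are not collinear. For small $\epsilon$ they are not collinear for $\psi_\epsilon$ either, so $\psi_\epsilon$ has a breakpoint in each interval. To treat $\overline\psi$, decrease $b$ instead. □

### 3.2 The worst case

**Lemma 4** *Every instance with $n\ge2$ satisfies $B\le2(n-1)^2$.*

*Proof* By Lemma 3, we may assume that the instance is generic. The arrangement has $2n(n-1)$ vertices and $2n(2n-3)$ bounded edges, and these form a connected plane graph. By Euler's formula, it has $2n^2-4n+1$ bounded cells. The zeros of $\varphi$ in a cell form a convex set, so the $B+1$ pieces of $\psi$ lie in different cells.

On an unbounded cell, $\varphi$ is affine and bounded. It is therefore constant along a recession direction, and if the cell contains a zero, it contains a ray of zeros. The graph of a function cannot contain three disjoint rays. Thus, it meets at most two unbounded cells, and $B+1\le 2n^2-4n+3$. □

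We say that $\varphi$ *has $k$ sign changes* along a line if it takes nonzero values of alternating signs at $k+1$ points, taken in order along the line. This property survives small changes of the line and of the data.

**Lemma 5** *For every $n\ge1$, there are a generic instance and a nonvertical line $\Lambda$ such that:*

1. *the numbers of sign changes of $\varphi$ along the boundary lines add up to at least $2(n-1)^2$;*
2. *$\varphi$ has $2n-1$ sign changes along $\Lambda$.*

*Proof* For $n=1$, take $\varphi=[-\alpha]_1-\frac12$ and the line $\alpha=\beta$.

Suppose that the statement holds for $n$. The boundary lines contain finitely many zeros of $\varphi$. Move $\Lambda$ slightly so that it avoids them and is parallel to no strip. Every zero on $\Lambda$ then lies in a cell, and the derivative of $\varphi$ along $\Lambda$ is nonzero there.

Let $Q_0,\ldots,Q_{2n-1}$ be points of $\Lambda$ with alternating signs, and let $P$ be the first zero after $Q_0$. After a change of coordinates, $\Lambda$ is the line $\alpha=0$, the point $P$ is the origin, and

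$$
\varphi(\alpha,\beta)=s\beta-\kappa\alpha\quad\text{near }P,\qquad s,\kappa>0 .
$$

Of the points $Q_0$ and $Q_1$, the one to the left of $P$ then has negative sign, and the one to the right has positive sign.

Let $\Lambda'$ be the line $\alpha=\eta\beta$. Fix $\eta>0$ so small that the points $Q_j'$ of $\Lambda'$ with the same abscissas as the $Q_j$ have the same signs. Add a horizontal strip by setting

$$
\varphi_\epsilon(\alpha,\beta):=\varphi(\alpha,\beta)+\frac{s}{\eta}\big([\epsilon-\alpha]_{2\epsilon}-\epsilon\big).
$$

This function has the form (1), and $|\varphi_\epsilon-\varphi|\le s\epsilon/\eta$. For small $\epsilon$, the old boundary lines keep their sign changes, and each of the new lines $\alpha=\pm\epsilon$ has $2n-1$. The total is at least $2(n-1)^2+2(2n-1)=2n^2$.

The points $Q'_j$ also keep their signs. Between $Q_0'$ and $Q_1'$, the line $\Lambda'$ contains two further points, at which

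$$
\varphi_\epsilon(-\epsilon,-\epsilon/\eta)=\kappa\epsilon>0,\qquad \varphi_\epsilon(\epsilon,\epsilon/\eta)=-\kappa\epsilon<0 .
$$

From left to right, these four points have signs $-,+,-,+$. Hence $\varphi_\epsilon$ has $2n+1$ sign changes along $\Lambda'$. Finally, Assertion 1 of Lemma 3 makes the new instance generic. □

**Theorem 6** *For every $n\geq2$, the maximum number of breakpoints is exactly $2(n-1)^2$. It is attained by a generic instance with rational data and $a,c>0$.*

*Proof* The upper bound is Lemma 4. In the instance of Lemma 5, each sign change gives a zero on a boundary line. By Lemma 2, these zeros are distinct breakpoints. A change of coordinates makes all slopes negative, so that $c>0$. All the conditions used are open, so the data can be taken rational. □

## 4 An example

For $n=3$, the maximum of eight breakpoints is attained by

$$
a=(1,1,1),\quad b=17,\quad c=(3,-2,-1),\quad d=(16,16,2),\quad \bar x=(8,8,1).
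$$

Since $\bar x$ is the center of the box and lies on the first hyperplane, $\psi$ is odd. For $\beta\ge0$ it is as follows.

| Interval | Strips containing the curve | $\psi(\beta)$ | $x$ at the right end |
|---|---|---|---|
| $[0,1]$ | $1,2,3$ | $0$ | $(5,10,2)$ |
| $[1,3]$ | $1,2$ | $(1-\beta)/2$ | $(0,15,2)$ |
| $[3,6]$ | $2$ | $2\beta-7$ | $(0,15,2)$ |
| $[6,8]$ | $2,3$ | $3\beta/2-4$ | $(0,16,1)$ |
| $[8,\infty)$ | $3$ | $\beta$ | $(0,16,1)$ |

The breakpoints are at $\beta=\pm1,\pm3,\pm6,\pm8$. The curve passes through all seven bounded cells of the arrangement.

## 5 Application

In the cart-centering problem of Santiago et al. (2019, Sect. 5), the force applied in period $i$ is $x_i-1$, and

$$
a_i=1,\qquad c_i=\tfrac12(n-i)+1,\qquad d_i=2,\qquad b=n. \tag{2}
$$

They project the point $\bar x=(1,\ldots,1)$. We keep the constraints and allow any $\bar x$, so that one seeks the admissible sequence of forces nearest to a given sequence.

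We call an instance a *unit instance* if $a_i=d_i=1$ for all $i\in J$ and the $c_i$ are distinct. Its *spread* is

$$
\frac{\max_{i,j}|c_i-c_j|}{\min_{i\ne j}|c_i-c_j|}\ \ge\ n-1 .
$$

After halving $x$, the data (2) give a unit instance with $b=n/2$ and spread $n-1$.

### 5.1 The lower bound

The construction uses about $n/\sqrt\Delta$ groups of strips. In each group, steep strips drive the curve about $\sqrt\Delta$ times across a fan of about $\sqrt\Delta$ lines. The oscillations grow geometrically, so that they keep up with the opening of the fan.

**Theorem 7** *Let $n$ be sufficiently large, let $\Delta$ be an integer with $n-1\le\Delta\le n^2$, and let $n/4\le b\le3n/4$. There is a unit instance with this $b$ and with $c_i\in\{0,1,\ldots,\Delta\}$ such that $B\ge n\sqrt\Delta/1024$.*

*Proof* Let

$$
N=\lfloor\Delta/7\rfloor,\qquad g=\lfloor\sqrt\Delta/16\rfloor,\qquad T=\lfloor n/(16g)\rfloor,\qquad \theta=\tfrac12(1+b-\lfloor b\rfloor).
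$$

Then $\frac12\le\theta<1$. For large $n$ we have $g,T\ge1$ and

$$
2gT<N,\qquad 12g^2\le N,\qquad (2g+1)T\le 3n/16. \tag{3}
$$

For a small $\epsilon>0$ and $r=1,\ldots,g$, put

$$
\tau_r=3^r\epsilon,\qquad \sigma_r=2\tau_r+\frac{N+r}{2N+r}\,\tau_r<3\tau_r .
$$

*The strips.* For $j=1,\ldots,T$, let $\mu_j=2gj$ and $t=\beta-2j$. Group $j$ consists of $4g+2$ strips with upper lines $\ell(\beta)=\mu_jt+q(t)$. Here $q$ runs through the following functions, with $r=1,\ldots,g$.

| Function $q(t)$ | Slope of the strip | Range of the slope |
|---|---|---|
| $q^0_r=-rt$ | $\mu_j-r$ | $(0,N)$ |
| $q^1_r=1-(N+r)(t-\tau_r)$ | $\mu_j-r-N$ | $(-N,0)$ |
| $q^2_r=(3N+2r)(t-2\tau_r)$ | $\mu_j+2r+3N$ | $(3N,5N)$ |
| $q^3_r=1-(2N+r)(t-\sigma_r)$ | $\mu_j-r-2N$ | $(-2N,-N)$ |
| $q^+=\theta+Nt$ | $\mu_j+N$ | $(N,2N)$ |
| $q^-=\theta-Nt$ | $\mu_j-N$ | $(-N,0)$ |

The numbers $\mu_j-r$ with $0\le r\le g$ are distinct, and so are the numbers $\mu_j+2r$ with $1\le r\le g$. Hence all these slopes are distinct. Each group has $2g+1$ positive and $2g+1$ negative slopes.

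Give the remaining $n-(4g+2)T$ strips distinct unused integer slopes in $[-2N,\Delta-2N]$. Place $\lfloor b\rfloor-(2g+1)T$ of them far above the segment $\alpha=0$, $0\le\beta\le2T+1$, and the others far below it. This is possible by (3). All slopes lie among $\Delta+1$ consecutive integers, so a change of coordinates gives $c_i\in\{0,\ldots,\Delta\}$.

*The residual near one group.* Fix $j$ and put $y=\alpha-\mu_jt$. Consider the region $0\le t\le3\tau_g$, $-gt\le y\le0$. As $\epsilon\to0$, it shrinks to the point $(\alpha,\beta)=(0,2j)$. For small $\epsilon$ it lies inside the strips $q^+$ and $q^-$.

For a strip of slope $v$ in a group $j'\neq j$, the value $\ell(2j)$ tends to a number in $2(j-j')v+[0,1]$. This number is at least $2$ or at most $-1$, according to the sign of $(j-j')v$. Thus, every other group contributes exactly $2g+1$ to $\sum_ix_i$ in the region. It follows that

$$
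\varphi=\sum_q\,[q(t)-y]_1-2g-2\theta , \tag{4}
$$

where the sum is over group $j$.

On $y=0$ we have $[q_r^0]_1=0$ and $[q^+]_1+[q^-]_1=2\theta$. With $z_+=\max\{z,0\}$, we also have $[q_r^1]_1+[q_r^2]_1+[q_r^3]_1=2-D_r(t)$, where

$$
D_r(t)=(N+r)(t-\tau_r)_+-(3N+2r)(t-2\tau_r)_++(2N+r)(t-\sigma_r)_+ .
$$

The function $D_r$ vanishes outside $(\tau_r,\sigma_r)$, and these intervals are disjoint. Therefore, on $y=0$, the residual is $-(N+r)\tau_r$ at $t=2\tau_r$ and is $0$ at $t=3\tau_r$.

*The crossings.* The upper line of strip $q_k^0$ is $y=-kt$. Passing from $y=0$ to this line increases (4) by at most $(4g+2)gt\le6g^2t$. For $t>0$ the increase is positive, because of $q^+$. Hence, on this line,

$$
\varphi\le(12g^2-N-r)\tau_r<0\ \text{ at } t=2\tau_r,\qquad \varphi>0\ \text{ at } t=3\tau_r .
$$

Each of the $g$ lines $y=-kt$ thus has $2g-1$ sign changes on a segment inside strip $q^+$.

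Perturb $p$ as in Assertion 1 of Lemma 3, keeping $b$ fixed. The sign changes persist, and no zero on these segments is a vertex. The first zero between two points of opposite signs then satisfies the hypotheses of Lemma 1. Summing over the groups gives

$$
B\ge Tg(2g-1)\ge Tg^2\ge \frac{ng}{32}\ge\frac{n\sqrt\Delta}{1024}. \qquad\square
$$

### 5.2 Basic properties of the breakpoints

Until the end of Lemma 14, we fix a generic unit instance with $n\geq2$ and spread at most $\Delta\le n^2$. We write $L=\log_2n$. After a change of coordinates,

$$
0\le v_i\le\Delta,\qquad |v_i-v_j|\ge1\quad(i\ne j).
$$

Number the breakpoints $e=1,\ldots,B$ from left to right. For breakpoint $e$, we use the following notation:

- $\beta_e$ is its abscissa;
- $\lambda_e$ is the boundary line crossed, and $s_e$ is the slope of that line;
- $u_e$ is the slope of $\psi$ just after $\beta_e$, and $u_0$ is the initial slope;
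- $f_e:=|F|+1$ and $\omega_e:=|s_e-u_F|$, where $F$ is the set of strips containing the breakpoint.

On the two sides of the breakpoint, the curve lies in $f_e-1$ and $f_e$ strips, in some order. By Lemma 1, $f_e\geq2$ and

$$
|f_{e+1}-f_e|\le1,\qquad |u_e-u_{e-1}|=\frac{\omega_e}{f_e},\qquad |s_e-u_{e-1}|\le\omega_e,\qquad|s_e-u_e|\le\omega_e. \tag{5}
$$

Breakpoint $e$ is *rising* if $\lambda_e$ passes from below the curve to above it, and *falling* otherwise. A *run* is a maximal sequence of consecutive breakpoints of the same kind.

Between breakpoints, let $A$ be the number of strips above the curve, and let $C-A\ge1$ be the number of strips containing it. The equation $\sum_ix_i=b$ gives

$$
A<b<C. \tag{6}
$$

**Lemma 8** *The sum $W:=\sum_e\omega_e$ is $O(n\Delta L)$.*

*Proof* Let $\beta$ be the abscissa of neither a breakpoint nor a vertex. List the slopes of the strips in decreasing order of $\ell_i(\beta)$. Since the widths are equal, the strips containing the curve occupy positions $A+1,\ldots,C$. Replace each entry in these positions by the mean of these entries. Let $Y_k$ be the sum of the first $k$ entries of the resulting list, and define

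$$
\Phi(\beta):=\sum_{k=1}^n\frac{Y_k}{1+|k-b|}.
$$

Since $0\le Y_k\le n\Delta$, we have $0\le\Phi=O(n\Delta L)$. We show that $\Phi$ never decreases, and that it gains at least $\omega_e/4$ at breakpoint $e$.

The list changes only at breakpoints and when two lines $\ell_i,\ell_j$ exchange their order. If both happen at the same abscissa, the strip entered or left is neither $i$ nor $j$, because the curve avoids the vertices. So the changes can be treated one at a time.

At an exchange, the two strips both contain the curve or both miss it. In the first case the list is unchanged. In the second, the larger slope moves forward, and no $Y_k$ decreases.

At breakpoint $e$, only a block of $f_e$ consecutive entries changes, and its sum is preserved. While the curve is inside the strip of $\lambda_e$, the block is constant. While it is outside, the block is $(s_e,u_F,\ldots,u_F)$ if that strip is above the curve, and $(u_F,\ldots,u_F,s_e)$ if it is below.

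A strip arriving from above has $s_e<u_F$, and one arriving from below has $s_e>u_F$. So, on entry, a nondecreasing block becomes constant. On exit the inequalities are reversed, and a constant block becomes nonincreasing. In all four cases, the $f_e-1$ proper partial sums of the block increase by the numbers $j\omega_e/f_e$, $1\le j<f_e$, in some order.

The indices of these sums satisfy $A<k<C$, where $A$ and $C$ are taken on the side with $C-A=f_e$. By (6), $1+|k-b|\le f_e$. Hence $\Phi$ gains at least $(f_e-1)\omega_e/(2f_e)\ge\omega_e/4$. □

**Lemma 9** *The number $R$ of runs is $O(n\sqrt{\Delta L})$.*

*Proof* Suppose that $e$ and $e+1$ are of different kinds. Then $s_e$ and $s_{e+1}$ lie on opposite sides of $u_e$. Since $\psi$ is affine on $[\beta_e,\beta_{e+1}]$, the lines $\lambda_e$ and $\lambda_{e+1}$ meet at an abscissa in $(\beta_e,\beta_{e+1})$. Thus, different such $e$ give different pairs of lines.

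For $z>0$, at most $4nz$ pairs of boundary lines have a slope difference in $(0,z]$. For every other such $e$, (5) gives $\omega_e+\omega_{e+1}\geq|s_e-s_{e+1}|>z$. Therefore $R-1\le4nz+2W/z$. Take $z=\sqrt{\Delta L}$ and use Lemma 8. □

**Lemma 10** *Let $f\ge1$. Over an open interval of length $1/\Delta$, a boundary line $\lambda$ carries at most $2f$ breakpoints with $f_e\le f$.*

*Proof* Let $P$ and $Q$ be the first and the last of them. The line $\lambda$ meets each strip other than its own over an interval of length at least $1/\Delta$. So each strip produces at most one vertex on the segment $PQ$, and if it produces one, it contains $P$ or $Q$. Each of these points lies in at most $f-1$ strips. The segment therefore has at most $2f-2$ vertices and meets at most $2f-1$ edges. Now apply Lemma 2. □

### 5.3 The upper bound

We first discard a small set of breakpoints. We then show that all but $B/2$ of the others are soon followed by a crossing of a nearly parallel line. Finally, we bound the number of times that one pair of lines can be used in this way.

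Let $w=\sqrt{\Delta/L}\ge1$, and let $M$ be the power of two with $8L\le M<16L$. Let $r_e$ be the least $r\ge1$ with $\lambda_{e+r}=\lambda_e$, if there is one. We call $e$ *regular* if $r_e$ exists, $r_e\ge M$, $f_e\ge4M$, and

$$
\omega_e+\omega_{e+1}+\cdots+\omega_{e+j-1}\le jw\qquad\text{for } 1\le j\le B-e+1. \tag{7}
$$

**Lemma 11** *All but $O(n\sqrt\Delta\,L^{3/2})$ breakpoints are regular.*

*Proof* The number $r_e$ is undefined for at most $2n$ breakpoints.

Successive crossings of a line are of different kinds. So, if $r_e<M$, then $e$ is among the last $M$ breakpoints of its run. This accounts for at most $MR$ breakpoints.

The number of boundary lines above the curve is $A+C$, and it is strictly monotone along a run. If $f_e<4M$, then (6) gives $|A+C-2b|<4M$ just after $e$. This accounts for at most $8MR$ breakpoints.

Take the first $e$ that violates (7), together with an interval of indices $e,\ldots,e+j-1$ that witnesses the violation. Repeat with the first violating index beyond this interval, and so on. The intervals are disjoint and cover all violating indices. On each, the mean of the $\omega_e$ exceeds $w$. Hence at most $W/w$ indices violate (7).

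By Lemmas 8 and 9, $2n+9MR+W/w=O(n\sqrt\Delta\,L^{3/2})$. □

The *class* of a regular breakpoint $e$ is the power of two $m$ such that

$$
m\le\min\{r_e,\ f_e/4\}<2m .
$$

We have $M\le m\le n/4$, so there are at most $L$ classes.

**Lemma 12** *If $e$ is regular of class $m$, and $e'$ is a breakpoint with $e\le e'<e+2m$, then*

$$
|s_e-u_{e'}|\le \frac{12mw}{f_e}\le3w .
$$

*Proof* All these $e'$ satisfy $f_{e'}\ge f_e-2m\ge f_e/2$. By (5) and (7), any two of the slopes $u_{e'}$ differ by at most $4mw/f_e$.

Suppose that $r_e<2m$. The curve meets $\lambda_e$ at $\beta_e$ and at $\beta_{e+r_e}$, so $s_e$ is a weighted mean of $u_e,\ldots,u_{e+r_e-1}$. The first inequality follows. If instead $r_e\geq2m$, then $f_e<8m$ and $|s_e-u_e|\le\omega_e\le w<8mw/f_e$, and it follows again.

The second inequality holds because $f_e\geq4m$. □

A *partner* of a regular breakpoint $e$ of class $m$ is a breakpoint $e'$ with

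$$
e<e'<e+m,\qquad 0<|s_e-s_{e'}|\le \frac{70Mw}{f_e}. \tag{8}
$$

**Lemma 13** *At most $B/2$ regular breakpoints have no partner.*

*Proof* Fix a nonempty class $m$. Then $m\le B$, so the indices $1,\ldots,B$ can be divided into at most $2B/m$ blocks of at most $m$ consecutive indices.

Consider the regular breakpoints of class $m$ in one block. Let $e_0$ be the first, and put $f=f_{e_0}\geq4m$. Each of them satisfies $3f/4\le f_e\le5f/4$. Applying Lemma 12 to $e$ and to $e_0$ gives

$$
|s_e-s_{e_0}|\le|s_e-u_e|+|u_e-s_{e_0}|\le\frac{16mw}{f}+\frac{12mw}{f}.
$$

So their slopes lie in an interval of length $56mw/f$. Divide it into $m/M$ parts of length $56Mw/f\le70Mw/f_e$.

These breakpoints lie on different lines, since $r_e\ge m$. Hence at most two of them have the same slope. In each part, all but the last two are therefore followed by one with a different slope in the same part, which is a partner.

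Thus, at most $2m/M$ breakpoints per block lack a partner. This gives at most $4B/M$ per class, and at most $4BL/M\le B/2$ in all. □

**Lemma 14** *The number of regular breakpoints that have a partner is $O(nwL^2)$.*

*Proof* Fix boundary lines $\lambda,\lambda'$ whose slopes differ by $\gamma\geq1$, and let $\beta^*$ be the abscissa at which they meet. Let $E$ be the set of regular breakpoints on $\lambda$ with a partner on $\lambda'$. We claim that

$$
|E|=O(Lw/\gamma). \tag{9}
$$

Suppose that $E\neq\emptyset$. By (8), every $e\in E$ satisfies $4M\le f_e\le70Mw/\gamma$. In particular, $\gamma\le18w$. By Lemma 10, at most $140Mw/\gamma$ elements of $E$ have $|\beta_e-\beta^*|<1/(2\Delta)$.

Now let $e\in E$ have class $m$ and a partner $e'$ on $\lambda'$. Put $h_e=\beta_{e'}-\beta_e$. The curve is on $\lambda$ at $\beta_e$ and on $\lambda'$ at $\beta_{e'}$. In between, its slope is within $3w$ of that of $\lambda$, by Lemma 12. So the vertical distance between the two lines at $\beta_{e'}$ satisfies $\gamma|\beta_{e'}-\beta^*|\le3wh_e$. Consequently,

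$$
|\beta_e-\beta^*|\le\Big(1+\frac{3w}{\gamma}\Big)h_e\le\frac{21w}{\gamma}\,h_e . \tag{10}
$$

Just after $e$, the curve lies in at least $4m-1$ strips. It leaves fewer than $m$ of them before $e'$. Hence two strips $i,j$ contain it throughout $(\beta_e,\beta_{e'})$. On this interval $|\ell_i-\ell_j|<1$, while $|v_i-v_j|\ge1$. Therefore $h_e\le2$, and (10) gives $|\beta_e-\beta^*|\le42w$.

Since $e'<e+r_e$, the next breakpoint on $\lambda$ lies beyond $\beta_e+h_e$. Consider the elements of $E$ on one side of $\beta^*$ with $\rho\le|\beta_e-\beta^*|<2\rho$. By (10), their abscissas are at least $\rho\gamma/(21w)$ apart. So there are at most $21w/\gamma+1\le39w/\gamma$ of them. Since $\Delta\le n^2$, the range from $1/(2\Delta)$ to $42w$ is covered by $O(L)$ intervals $[\rho,2\rho)$. This proves (9).

The slopes of different strips differ by at least $1$. Thus, for fixed $\lambda$, the sum of $1/\gamma$ over the lines $\lambda'$ not parallel to it is at most $4\sum_{k=1}^n1/k=O(L)$. Summing (9) over $\lambda'$ and over the $2n$ lines $\lambda$ proves the lemma. □

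**Theorem 15** *Every unit instance with $n\geq2$ and spread at most $\Delta$ has $O(n\sqrt\Delta\,\log^{3/2}n)$ breakpoints.*

*Proof* If $\Delta>n^2$, Theorem 6 gives $B\le2n\sqrt\Delta$. Otherwise, by Lemma 3, we may assume that the instance is generic. Lemmas 11, 13 and 14 then give

$$
B\le O(n\sqrt\Delta\,L^{3/2})+\frac B2+O(nwL^2).
$$

Since $wL^2=\sqrt\Delta\,L^{3/2}$, the result follows. □

**Corollary 16** *For the cart-centering data (2), the maximum of $B$ over $\bar x\in\mathbb{R}^n$ is $\Omega(n^{3/2})$ and $O((n\log n)^{3/2})$.*

*Proof* Apply Theorems 7 and 15 with $\Delta=n-1$ and $b=n/2$. In Theorem 7, the $c_i$ are then a permutation of $0,\ldots,n-1$. This instance has the data (2) after doubling $x$, renumbering the variables and changing coordinates. □

The equality of the bounds $d_i$ cannot be dropped from Theorem 15.

**Proposition 17** *Let $n=4k$, let $a=(1,\ldots,1)$, and let $c$ be any vector with distinct entries. There are $d$, $\bar x$ and $b$ for which $B\ge n^2/2$.*

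*Proof* Give the $2k$ strips with the middle slopes the width $1/(8k)$ and $p_i=0$. Let $\Omega$ be the region with $\beta\geq0$ between the lowest and the highest of their boundary lines. Give the other strips width $1$.

A strip with one of the $k$ largest slopes can be placed below $\Omega$ up to any prescribed abscissa, and it eventually lies above $\Omega$. The reverse holds for the $k$ smallest slopes. Place these $2k$ strips in turn so that they pass through $\Omega$ over disjoint intervals, alternately upward and downward.

Before, between and after these passages, they contribute alternately $k$ and $k+1$ to $\sum_ix_i$ on $\Omega$. The middle strips contribute at most $1/4$. With $b=k+\frac12$, each of the $4k$ middle boundary lines therefore has $2k$ sign changes. After a small perturbation, Lemmas 2 and 3 give $B\geq8k^2=n^2/2$. □

## 6 Concluding remarks and future work

The bound $4n^2-4n$ can be replaced by $2(n-1)^2$ and by nothing smaller, even for positive hyperplanes. Any method that lists the curve therefore needs $\Omega(n^2)$ time in the worst case. Within this approach, the $O(n^2\log n)$ bound of Santiago et al. (2019) can be improved by at most its logarithmic factor.

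For the cart-centering constraints, the saving is polynomial. The curve of a generic instance can be followed from cell to cell in $O((n+B)\log^2n)$ arithmetic operations. It suffices to store the current cell in the structure of Overmars and van Leeuwen (1981), which maintains an intersection of half-planes and intersects it with a line in $O(\log^2n)$ time per operation. For generic unit instances with equally spaced $c_i$, this takes $n^{3/2}$ operations up to a polylogarithmic factor. By Theorem 7 and Lemma 3, the exponent is optimal.

We have not closed the gap of $\log^{3/2}n$ between Theorems 7 and 15. The points $\bar x$ in Theorem 7 involve exponentially different scales, and we do not know whether the exponent $3/2$ persists for data with $O(\log n)$ bits. It would also be interesting to find the exponent for higher-order integrators, where the hyperplanes prescribe several moments $\sum_i i^kx_i$.
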